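\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\iu}{{\bf i}}
\newcommand{\ee}{{\rm e}}
\newcommand{\re}{\operatorname{Re}}

\title{A Uniform Weighted Perturbation Bound for the\\ Canonical Factorization of M/G/1-Type Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a Markov chain of M/G/1 type with $n$ phases, let $G$ be the minimal
nonnegative solution of $X=\sum_{k\ge-1}B_kX^{k+1}$. Eigenvalues near the unit
circle make this equation ill conditioned, which is one of the reasons for
applying Brauer shifts to it. We show that they do no harm if the data are
taken to be the transition (and killing) probabilities and the rows of $G$ are
weighted by the stationary rates of upward jumps. Relative errors of size
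$\epsilon$ in the data change $G$, in this weighted $1$-norm, by at most
$14n^2(n+20)\Phi\epsilon$, where $\Phi$ is the mean absolute jump, assumed
finite. No condition on drift, periodicity or irreducibility is needed. The
weights cannot be omitted, and the cubic factor cannot be replaced by $o(n^2)$.
Similar bounds are derived for the other canonical factor, for matrix Laurent
series with finitely many negative powers, and for M-matrix Riccati equations.
We apply them to the shift technique and to the propagation of errors in
logarithmic reduction.
\end{abstract}

\section{Introduction}
O'Cinneide's theorem \cite{oc} says that the stationary distribution of a finite
Markov chain is always a well conditioned function of the transition
probabilities, provided that errors are measured entry by entry. One version is
the following.

\begin{thm}\label{th:oc}
Let $P$ and $\wh P$ be irreducible stochastic $n\times n$ matrices such that
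$|\wh P_{ij}-P_{ij}|\le\epsilon P_{ij}$ for $i\ne j$, where $\epsilon<1$. Then
their stationary distributions satisfy
$\big(\frac{1-\epsilon}{1+\epsilon}\big)^np\le\wh p\le
\big(\frac{1+\epsilon}{1-\epsilon}\big)^np$.
\end{thm}

The constant depends only on the number of states. This result and its
extension to M-matrices \cite{axy} are the basis of a large family of accurate
algorithms, see \cite{toolbox}. However, the bound is void for the infinite
chains of queueing theory. Our aim is to find a counterpart for them.

Let $B(z)=\sum_{k\ge-1}z^kB_k$ have nonnegative $n\times n$ coefficients, and
let $e$ be the vector of all ones. We call $B(z)$ \emph{substochastic} if
$d:=e-B(1)e\ge0$, and \emph{stochastic} if $d=0$. The associated chain of M/G/1
type moves from level $x$ and phase $a$ to level $x+k$ and phase $b$ with
probability $(B_k)_{ab}$, and is killed with probability $d_a$. It is a
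quasi-birth-and-death process (QBD) if $B_k=0$ for $k\ge2$. The equation
\begin{equation}\label{eq:G}
X=\sum_{k\ge-1}B_kX^{k+1}
\end{equation}
has a minimal nonnegative solution $G$, which is the increasing limit of the
fixed point iteration started at $0$. The matrix $G$ is substochastic, and $G^x$
gives the distribution of the phase at the first passage $x$ levels down.
Moreover, $A(z)=I-B(z)$ satisfies
\begin{equation}\label{eq:fact}
A(z)=U(z)(I-z^{-1}G),\qquad
U(z)=\sum_{k\ge0}z^kU_k=I-\sum_{k\ge0}z^k\sum_{j\ge k}B_jG^{j-k}.
\end{equation}
Under the customary irreducibility assumptions this is the weak canonical
factorization of $A(z)$. We refer to \cite{blm:book} for these facts.

In the stochastic case $A(1)e=0$, and when the drift tends to zero a second
eigenvalue of $A(z)$ tends to $1$. The shift technique \cite{hmr}, developed for
matrix Laurent series by Bini and Meini \cite{bm}, see also \cite{blm:shift},
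uses the known eigenvector $e$ to move one eigenvalue away. Better conditioning
of the solution is one of the motivations given in \cite{bm}, and that paper
ends by asking for a formal study of conditioning and stability in connection
with the shift. A difficulty is that nearly periodic and nearly decomposable
chains have further eigenvalues close to the unit circle, whose eigenvectors are
not known. This raises a basic question: once the relation $A(1)e=0$ is
respected, how much ill conditioning is left?

The perturbation results known to us have constants that depend on the
equation. Condition numbers for polynomial equations of the form \eqref{eq:G}
are expressed in \cite{msk} through the inverse of the Fr\'echet derivative. For
the closely related M-matrix Riccati equation, Guo and Higham \cite{gh} show
that in the critical case the error is $O(\epsilon^{1/2})$ in general, and is
$O(\epsilon)$ if the perturbed M-matrix is still singular. These are local
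estimates with unspecified constants. The entrywise bounds of Xue, Xu and Li
\cite{xxl} and the derivatives of Dendievel and Latouche \cite{dl} involve a
Sylvester operator which is singular in the critical case. The rounding error
bound of Nguyen and Poloni \cite[Theorem 4.4]{np} also deteriorates as that case
is approached.

We prove a global bound with a universal constant. Let $p$ be the stationary
distribution of $B(1)$ or, more generally, any \emph{subinvariant} vector, that
is, $p\ge0$ and $p^TB(1)\le p^T$. Set
\begin{equation}\label{eq:w}
\Phi=\sum_{k}|k|\,p^TB_ke,\qquad w_x^T=p^T\sum_{k\ge x}B_k,\quad x\ge1 .
\end{equation}
We always assume that $\Phi<\infty$. In the stationary regime $\Phi$ is the mean
absolute jump, so that $\Phi\le1$ for a QBD, and $(w_1)_a$ is the rate of upward
jumps into phase $a$. We say that a substochastic $\wh B(z)$ is an
\emph{$\epsilon$-perturbation} of $B(z)$ if
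\begin{equation}\label{eq:pert}
|\wh B_k-B_k|\le\epsilon B_k\quad\hbox{for all }k,\qquad
|\wh d-d|\le\epsilon d,
\end{equation}
except that no condition is put on the diagonal of $\wh B_0$. Absolute values
and inequalities are entrywise. Our main result, Theorem \ref{th:main}, implies
that
\begin{equation}\label{eq:intro}
w_1^T|\wh G-G|e\le c_n\Phi\epsilon,\qquad c_n=14n^2(n+20),
\end{equation}
for every substochastic $B(z)$ and every $\epsilon$-perturbation of it. The
chain may be null recurrent, periodic or reducible, its nonzero entries may be
arbitrarily small, and the perturbation may turn a recurrent chain into a
transient one.

Unlike Theorem \ref{th:oc}, the bound \eqref{eq:intro} is weighted, and it does
not assert high relative accuracy of each entry. This is unavoidable: already
for $n=2$ there is no uniform bound without the weights, and none without the
condition on $d$. We also show that $c_n$ cannot be replaced by $o(n^2)$.

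The proof follows the functional point of view of \cite{bm}. There, the shift
works because $A(\lambda)u=0$ cancels the pole of $(z-\lambda)^{-1}uv^*$. Here,
we show that \eqref{eq:pert} forces the residual $\Delta$ of $G$ in the
perturbed equation to compensate for \emph{all} the poles of $(zI-G)^{-1}$ near
the unit circle, so that $\Delta(zI-G)^{-1}$ is uniformly bounded there in a
weighted norm. Three classical ideas are used: the invariant polygons of
Dmitriev and Dynkin \cite{dd}, a convexity argument in the spirit of Kato's
inequality, and Bernstein's inequality for rational functions.

Section \ref{sec:res} contains the resolvent estimates. Section \ref{sec:main}
proves the main theorem and extends it to the factor $U(z)$ and to larger
downward jumps. Section \ref{sec:sharp} examines its sharpness. Section
\ref{sec:appl} treats the shift technique, Riccati equations and logarithmic
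reduction.

\section{Resolvents of substochastic matrices}\label{sec:res}
From now on $m=n+20$ and $\iu$ is the imaginary unit. We write $\rho(\cdot)$ for
the spectral radius, $e_a$ for the $a$th coordinate vector, and $\|v^T\|_1$ for
the sum of the moduli of the entries of a row vector.

\subsection{Growth near the roots of unity}
Dmitriev and Dynkin \cite{dd} proved that the eigenvalues of an $n\times n$
stochastic matrix cannot approach $1$ tangentially to the unit circle. They
considered the convex hull of the entries of an eigenvector. We apply their idea
to an approximate eigenvector.

\begin{thm}\label{th:ritt}
Let $P$ be a substochastic $n\times n$ matrix and let $0<|\theta|\le\pi/m$. Then
$\ee^{\iu\theta}I-P$ is nonsingular and
$\|(\ee^{\iu\theta}I-P)^{-1}\|_\infty\le 2m/(3|\theta|)$.
\end{thm}

\begin{proof}
By conjugation we may assume $\theta>0$. Let $\|u\|_\infty=1$ and
$\eta=\|(\ee^{\iu\theta}I-P)u\|_\infty$. We must show that
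$\eta\ge3\theta/(2m)$. Define
\[
s_0(\alpha)=0,\quad s_a(\alpha)=\re(\ee^{-\iu\alpha}u_a),\quad a=1,\ldots,n,
\qquad \sigma(\alpha)=\max_{0\le a\le n}s_a(\alpha).
\]
Then $\sigma$ is the support function of the convex hull of $0,u_1,\ldots,u_n$.
It is continuous, nonnegative and $2\pi$-periodic, and its maximum is $1$. Since
$P$ is substochastic, $\re(\ee^{-\iu\alpha}(Pu)_a)\le\sigma(\alpha)$. Hence, for
every $a$,
\[
s_a(\alpha)\cos\theta-s_a'(\alpha)\sin\theta=s_a(\alpha-\theta)
\le\sigma(\alpha)+\eta .
\]
The circle is divided into finitely many arcs, on each of which $\sigma$
coincides with one of the functions $s_a$. Inside these arcs we therefore have
\begin{equation}\label{eq:kappa}
\sigma'\ge-\kappa,\qquad \kappa=\frac{\eta+1-\cos\theta}{\sin\theta}.
\end{equation}

We claim that $\kappa\ge\pi/m$. This is clear if $\kappa\ge1/(2\pi)$, because
$m>2\pi^2$. Otherwise \eqref{eq:kappa} gives $\sigma\ge1-2\pi\kappa>0$
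everywhere. The origin is then interior to the polygon, and we need at most $n$
arcs, one for each vertex. Let $\ell_j$ be their lengths. On an arc with right
endpoint $\beta$ we have $\sigma''=-\sigma\le-(1-2\pi\kappa)$, whence
$\sigma'(\alpha)\ge-\kappa+(1-2\pi\kappa)(\beta-\alpha)$. Integrating over the
circle yields
\[
0\ge-2\pi\kappa+\frac{1-2\pi\kappa}2\sum_j\ell_j^2
\ge-2\pi\kappa+(1-2\pi\kappa)\frac{2\pi^2}n .
\]
Thus $\kappa\ge\pi/(n+2\pi^2)\ge\pi/m$, as claimed. Finally, since
$\theta\le\pi/m\le\pi/21$,
\[
\eta\ge\frac\pi m\sin\theta-\frac{\theta^2}2
\ge\frac{\pi\theta}m\Big(\frac12-\frac{\theta^2}6\Big)\ge\frac{3\theta}{2m}.
\qedhere
\]
\end{proof}

The powers of $P$ are substochastic matrices of the same size. For this reason
the estimate propagates to the whole circle.

\begin{thm}\label{th:roots}
Let $P$ be a substochastic $n\times n$ matrix with $\rho(P)<1$, and let $|z|=1$.
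There are an integer $q$ with $2\le q\le2m$ and a real number $\varphi$ such
that
\[
(z\ee^{-\iu\varphi})^q=1,\qquad
|\varphi|\,\|(zI-P)^{-1}\|_\infty\le 2m/3 .
\]
\end{thm}

\begin{proof}
Two of the points $1,z,\ldots,z^{2m}$ are at angular distance at most
$2\pi/(2m+1)$. Therefore $z^r=\ee^{\iu\theta}$ with $1\le r\le2m$ and
$|\theta|\le\pi/m$. Take $\varphi=\theta/r$ and $q=\max(r,2)$, so that
$(z\ee^{-\iu\varphi})^q=1$. If $\theta=0$ the inequality is trivial. Otherwise
it follows from Theorem \ref{th:ritt}, applied to $P^r$, and from
\[
(zI-P)^{-1}=(z^rI-P^r)^{-1}\sum_{j=0}^{r-1}z^{r-1-j}P^j .\qedhere
\]
\end{proof}

\subsection{From the resolvent to the powers}
The next estimate is of a known kind, compare \cite{bd} and \cite{spijker}. We
prove the vector version that we need. The first part of the argument is the
Bernstein inequality for rational functions, see \cite{lmr}.

\begin{thm}\label{th:hardy}
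Let $P\in\mathbb C^{n\times n}$ with $\rho(P)<1$, and let $v\in\mathbb C^n$.
Then
\[
\sum_{x\ge0}\|v^TP^x\|_1\le\pi nM,\qquad M=\max_{|z|=1}\|v^T(zI-P)^{-1}\|_1 .
\]
\end{thm}

\begin{proof}
Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of $P$, and set
\[
V(z)=zv^T(I-zP)^{-1}=\sum_{x\ge0}z^{x+1}v^TP^x,\qquad
b(z)=\prod_{j=1}^n\frac{z-\bar\lambda_j}{1-\lambda_jz}.
\]
On the unit circle $\|V\|_1\le M$ and $|b|=1$, and
$|b'|=\sum_j(1-|\lambda_j|^2)/|1-\lambda_jz|^2$ is positive with mean value $n$.
Let $\|f\|_\infty\le1$ and let $c\in\mathbb C$, $|c|>M$. The function $Vf-cb$ is
a polynomial of degree at most $n$ divided by $\prod_j(1-\lambda_jz)$. By
Rouch\'e's theorem this polynomial has $n$ zeros $z_j$ in the open unit disk.
For $|z|=1$ we get
\[
\re\frac{z(Vf-cb)'}{Vf-cb}
=\sum_j\re\frac z{z-z_j}+\sum_j\re\frac{\lambda_jz}{1-\lambda_jz}
>\frac n2-\frac n2=0 .
\]
Thus $V'(z)f\ne cb'(z)$. Since $c$ and $f$ are arbitrary,
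$\|V'(z)\|_1\le M|b'(z)|$ on the circle.

Hardy's inequality \cite[Section 3.6]{duren} states that, if
$g(z)=\sum_{x\ge0}g_xz^x$ belongs to the Hardy space $H^1$, then
$\sum_x|g_x|/(x+1)$ is at most $\pi$ times the mean value of $|g|$ on the unit
circle. Apply it to each entry of $V'$ and add the results.
\end{proof}

\section{Perturbation of the canonical factorization}\label{sec:main}
In Sections \ref{sec:poles} and \ref{sec:sol}, $B(z)=\sum_{k\ge-1}z^kB_k$ is
substochastic, $p$ is subinvariant, $\Phi$ and $w_x$ are given by \eqref{eq:w},
and $\wh B(z)$ is an $\epsilon$-perturbation of $B(z)$. A hat marks the
quantities associated with $\wh B(z)$. The residual of $G$ in the perturbed
equation is
\[
\Delta=\sum_{k\ge-1}(\wh B_k-B_k)G^{k+1}.
\]

\subsection{Cancellation of the poles}\label{sec:poles}
The following result is the core of the paper. Observe that $\|(zI-G)^{-1}\|$
and $\sum_x\|G^x\|$ can be arbitrarily large under its assumptions.

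\begin{thm}\label{th:cancel}
Assume that $\rho(G)<1$, and set $K=(2+2\pi/3)m$. Then
\begin{equation}\label{eq:freq}
p_a\|e_a^T\Delta(zI-G)^{-1}\|_1\le K\Phi\epsilon,\qquad |z|=1,\quad
a=1,\ldots,n .
\end{equation}
Moreover,
\begin{equation}\label{eq:time}
\sum_{x\ge0}p^T|\Delta G^x|e\le13n^2m\,\Phi\epsilon .
\end{equation}
\end{thm}

\begin{proof}
Fix $a$, $z$ and $f\in\mathbb C^n$ with $\|f\|_\infty\le1$. Let $q$ and
$\varphi$ be given by Theorem \ref{th:roots} for $P=G$. The vectors
$y_k=G^{k+1}(zI-G)^{-1}f$, $k\ge-1$, form a bounded sequence and satisfy
\begin{equation}\label{eq:y}
y_0=\sum_{k\ge-1}B_ky_k,\qquad
\|y_{k+1}-zy_k\|_\infty=\|G^{k+1}f\|_\infty\le1 .
\end{equation}
Put $\zeta=(y_0)_a$, so that $|\varphi\zeta|\le2m/3$, and define
\[
\psi(t)=\sum_{\omega^q=1}|t-\omega\zeta|-q|\zeta|,\qquad t\in\mathbb C .
\]
This function is convex, has Lipschitz constant at most $q$, and is invariant
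under multiplication of $t$ by a $q$th root of unity. Since $q\ge2$, the average
of the points $\omega t$ is $0$. Hence $\psi(t)\ge\psi(0)=0$.

We first show that $\psi$ is almost invariant under multiplication by $z$:
\begin{equation}\label{eq:rot}
|\psi(zt)-\psi(t)|\le\pi|\varphi\zeta|\le2\pi m/3 .
\end{equation}
Fix $t$ and let $g(\alpha)=\psi(\ee^{\iu\alpha}t)$, a Lipschitz function with
period $\tau=2\pi/q$. Each term $|t-\ee^{-\iu\alpha}\omega\zeta|$ is the maximum
over $|c|=1$ of the functions $\re(c(t-\ee^{-\iu\alpha}\omega\zeta))$, whose
second derivatives in $\alpha$ are at least $-|\zeta|$. Therefore
$g(\alpha)+q|\zeta|\alpha^2/2$ is convex. Wherever $g$ is differentiable we
obtain
\[
g(\alpha)=g(\alpha\pm\tau)\ge g(\alpha)\pm\tau g'(\alpha)-q|\zeta|\tau^2/2 ,
\]
that is, $|g'(\alpha)|\le\pi|\zeta|$. Since $\psi(zt)=g(\varphi)$, this proves
\eqref{eq:rot}.

Let $\psi$ act on vectors entry by entry. From \eqref{eq:y} and \eqref{eq:rot}
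we get $\|\psi(y_{k+1})-\psi(y_k)\|_\infty\le q+2\pi m/3\le K$, and consequently
\begin{equation}\label{eq:lip}
\|\psi(y_k)-\psi(y_0)\|_\infty\le K|k|,\qquad k\ge-1 .
\end{equation}

Next, for each phase $i$ let $Y_i$ be a complex random variable which takes the
value $(y_k)_b$ with probability $(B_k)_{ib}$ and the value $0$ with probability
$d_i$. By \eqref{eq:y} its mean is $(y_0)_i$. The vector
$J=\sum_kB_k\psi(y_k)-\psi(y_0)$ has entries
$J_i=\mathbb E\psi(Y_i)-\psi(\mathbb EY_i)$, so $J\ge0$ by Jensen's inequality.
For $i=a$ more is true. We have $\mathbb EY_a=\zeta$, and
$\psi(t)-|t-\zeta|$ is still convex. Jensen's inequality for this function gives
$J_a\ge\mathbb E|Y_a-\zeta|$. Using $p^T\ge p^TB(1)$, $\psi\ge0$ and
\eqref{eq:lip}, we find that
\begin{equation}\label{eq:kato}
p_a\,\mathbb E|Y_a-\zeta|\le p^TJ
\le\sum_kp^TB_k\big(\psi(y_k)-\psi(y_0)\big)\le K\Phi .
\end{equation}

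Finally, since $\sum_k(\wh B_k-B_k)e=d-\wh d$, we may write
\[
e_a^T\Delta(zI-G)^{-1}f
=\sum_{k,b}(\wh B_k-B_k)_{ab}\big((y_k)_b-\zeta\big)-(\wh d-d)_a\zeta .
\]
The term with $k=0$, $b=a$ vanishes. By \eqref{eq:pert}, the right-hand side has
modulus at most $\epsilon\,\mathbb E|Y_a-\zeta|$. Combining this with
\eqref{eq:kato} and maximizing over $f$ gives \eqref{eq:freq}. To obtain
\eqref{eq:time}, apply Theorem \ref{th:hardy} with $v^T=p_ae_a^T\Delta$, sum
over $a$, and observe that $\pi(2+2\pi/3)<13$.
\end{proof}

\subsection{The minimal solution and the factor $U(z)$}\label{sec:sol}
We need a variant of Theorem \ref{th:oc} for subinvariant vectors. Its proof is
the usual one.

\begin{thm}\label{th:p}
If $\epsilon<1$, then $\wh B(z)$ has a subinvariant vector $\wh p$ such that
$(1-\epsilon)^np\le\wh p\le(1+\epsilon)^np$.
\end{thm}

\begin{proof}
Let $r^T=p^T-p^TB(1)\ge0$ and $\tau=r^Te=p^Td$. Complete $[B(1)\ \ d]$ to a
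stochastic matrix of size $n+1$ by adding the row $[r^T/\tau\ \ 0]$ if $\tau>0$,
and the row $[0\ \ 1]$ if $\tau=0$. This matrix has the invariant vector
$[p^T\ \ \tau]$, which is a nonnegative combination of invariant vectors of the
closed irreducible classes. By the Markov chain tree theorem \cite{at}, the
entries of the latter vectors can be taken to be sums, over rooted spanning
trees of the class, of products of at most $n$ off-diagonal entries.

Now replace $[B(1)\ \ d]$ by $[\wh B(1)\ \ \wh d]$. The classes do not change,
and each product is multiplied by a factor between $(1-\epsilon)^n$ and
$(1+\epsilon)^n$. The same combination of the new tree vectors is invariant for
the new matrix. Its first $n$ entries form the required $\wh p$.
\end{proof}

We are ready to prove the main result. Its second inequality is useful for the
phases which are seldom entered by an upward jump.

\begin{thm}\label{th:main}
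Let $B(z)=\sum_{k\ge-1}z^kB_k$ be substochastic of size $n$, let $p$ be a
subinvariant vector, and let $\Phi<\infty$ and $w_x$ be as in \eqref{eq:w}. Let
$\wh B(z)$ be any $\epsilon$-perturbation of $B(z)$, and set $c_n=14n^2(n+20)$.
Then the minimal nonnegative solutions $G$ and $\wh G$ satisfy
\begin{equation}\label{eq:main}
\sum_{x\ge1}w_x^T|\wh G^x-G^x|e\le c_n\Phi\epsilon .
\end{equation}
Moreover,
\begin{equation}\label{eq:row}
p_a(B_{-1}e)_a\,\|e_a^T(\wh G-G)\|_1\le c_n\Phi\epsilon,\qquad a=1,\ldots,n .
\end{equation}
\end{thm}

\begin{proof}
Since $\sum_xw_x^Te+p^TB_{-1}e=\Phi$, both left-hand sides are at most $2\Phi$.
So we may assume $\epsilon<2/c_n$. Then $(2n+1)\epsilon\le1/49$ and
\begin{equation}\label{eq:small}
\frac{(1+\epsilon)^n}{(1-\epsilon)^{n+1}}\le\frac1{1-(2n+1)\epsilon}
\le\frac{49}{48}<\frac{14}{13}.
\end{equation}

For $0<t<1$, the series $t\wh B(z)$ is an $\epsilon$-perturbation of $tB(z)$,
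and $p$ is subinvariant for $tB(z)$. As $t\uparrow1$, the minimal solution for
$tB(z)$ increases to a solution of \eqref{eq:G} which does not exceed $G$, hence
to $G$. The same holds for $\wh G$. By Fatou's lemma it is therefore enough to
treat the case where $B(1)e\le te$ and $\wh B(1)e\le te$ for some $t<1$. In this
case $\|G\|_\infty\le t$, and Theorem \ref{th:cancel} applies.

The matrices $D_x=\wh G^x-G^x$ satisfy $D_0=0$ and, by \eqref{eq:G},
\[
D_x=\sum_{k\ge-1}\wh B_kD_{x+k}+\Delta G^{x-1},\qquad x\ge1 .
\]
Let $T=(\wh B_{y-x})_{x,y\ge1}$, where $\wh B_k=0$ for $k<-1$, and let
$N=\sum_{j\ge0}T^j$. The series converges because $\|T\|_\infty\le t$. Consider
the bounded block column vectors $\boldsymbol\delta=(|D_x|e)_{x\ge1}$ and
$\boldsymbol r=(|\Delta G^{x-1}|e)_{x\ge1}$. We have
$\boldsymbol\delta\le T\boldsymbol\delta+\boldsymbol r$, whence
$\boldsymbol\delta\le N\boldsymbol r$. Take $\wh p$ from Theorem \ref{th:p} and
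set $\boldsymbol p^T=(\wh p^T,\wh p^T,\ldots)$. In view of \eqref{eq:time},
every $\boldsymbol v\ge0$ with $\boldsymbol v^TN\le\boldsymbol p^T$ satisfies
\begin{equation}\label{eq:v}
\boldsymbol v^T\boldsymbol\delta\le\boldsymbol p^T\boldsymbol r
\le(1+\epsilon)^n\,13n^2m\,\Phi\epsilon .
\end{equation}

First choose $\boldsymbol v=(\wh w_x)_{x\ge1}$, where
$\wh w_x^T=\wh p^T\sum_{k\ge x}\wh B_k$. Block $x$ of $\boldsymbol p^TT$ is
$\wh p^T\sum_{k<x}\wh B_k$. Thus
$\boldsymbol v^T+\boldsymbol p^TT\le\boldsymbol p^T$, and by iteration
\begin{equation}\label{eq:green}
(\wh w_1^T,\wh w_2^T,\ldots)N\le\boldsymbol p^T .
\end{equation}
Since $\wh w_x\ge(1-\epsilon)^{n+1}w_x$, inequality \eqref{eq:main} follows from
\eqref{eq:v} and \eqref{eq:small}.

Now let $o$ be the index of level $1$ and phase $a$. Let $T_0$ be $T$ with
column $o$ replaced by zero, and let $N_0=\sum_jT_0^j$. Then
$\wh p_ae_o^T+\boldsymbol p^TT_0\le\boldsymbol p^T$, so that
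$\wh p_ae_o^TN_0\le\boldsymbol p^T$. Splitting each path at its last visit to
$o$ gives $e_o^TN=N_{oo}e_o^TN_0$. The sum of row $o$ of $T$ is at most
$1-(\wh B_{-1}e)_a$, and it bounds the probability of returning to $o$. Hence
$(\wh B_{-1}e)_aN_{oo}\le1$. We may therefore take
$\boldsymbol v=\wh p_a(\wh B_{-1}e)_ae_o$ in \eqref{eq:v}, and \eqref{eq:row}
follows from \eqref{eq:small}.
\end{proof}

For a stochastic chain with zero drift the weights in \eqref{eq:main} add up to
$\Phi/2$. Thus, in the very case which is regarded as critical, the weighted
average of the errors in the rows is at most $2c_n\epsilon$.

Unweighted bounds follow when the weights are not small. For instance, consider
a QBD such that $B(1)$ is doubly stochastic and $B_{-1}e\ge\beta e$, $\beta>0$.
With $p=e$ we have $\Phi\le n$, and \eqref{eq:row} gives
$\|\wh G-G\|_\infty\le nc_n\epsilon/\beta$.

The higher powers in \eqref{eq:main} allow us to control all the coefficients of
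the other factor in \eqref{eq:fact}.

\begin{thm}\label{th:U}
Under the assumptions of Theorem \ref{th:main},
\[
\sum_{k\ge0}p^T|\wh U_k-U_k|e\le\big((c_n+1)\Phi+2p^Te\big)\epsilon .
\]
\end{thm}

\begin{proof}
We have
\[
U_k-\wh U_k=\sum_{j\ge k}(\wh B_j-B_j)\wh G^{j-k}
+\sum_{x\ge1}B_{k+x}(\wh G^x-G^x).
\]
Hence the sum to be estimated is at most
\[
\sum_{j\ge0}(j+1)p^T|\wh B_j-B_j|e+\sum_{x\ge1}w_x^T|\wh G^x-G^x|e .
\]
By \eqref{eq:pert}, $\sum_{j\ge1}jp^T|\wh B_j-B_j|e\le\Phi\epsilon$. The
relation $\wh B(1)e+\wh d=e$ shows that each diagonal entry of $B_0$ changes by
at most $\epsilon$, so that $\sum_j|\wh B_j-B_j|e\le2\epsilon e$. It remains to
use \eqref{eq:main}.
\end{proof}

\subsection{Laurent series with several negative powers}
Let $B(z)=\sum_{k\ge-h}z^kB_k$ be substochastic, with $h\ge1$. Definitions
\eqref{eq:w} and \eqref{eq:pert} still make sense. For $j=1,\ldots,h$, let
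$(G_j)_{ab}$ be the probability that the chain started at level $0$ in phase $a$
first enters the negative levels at level $-j$ in phase $b$. In the
factorization of $I-B(z)$, the factor $I-z^{-1}G$ is replaced by
$L(z^{-1})=I-\sum_{j=1}^hz^{-j}G_j$, see \cite{blm:book}.

\begin{thm}\label{th:laurent}
Let $B(z)=\sum_{k\ge-h}z^kB_k$ be substochastic of size $n$, and let $p$ be
subinvariant with $\Phi<\infty$. Then every $\epsilon$-perturbation satisfies
\[
\sum_{j=1}^hw_1^T|\wh G_j-G_j|e\le c_{nh}\Phi\epsilon .
\]
\end{thm}

\begin{proof}
Group the levels $h$ at a time, that is, consider the $nh\times nh$ matrices
$\mathcal B_i=(B_{hi+s-r})_{r,s=1,\ldots,h}$, $i\ge-1$. Grouping preserves
$\epsilon$-perturbations, and $(p^T,\ldots,p^T)^T$ is subinvariant for the new
series. A jump $k$ from position $r$ changes the new level by
$\lfloor(r-1+k)/h\rfloor$, and
$\sum_{r=1}^h|\lfloor(r-1+k)/h\rfloor|=|k|$. Thus $\Phi$ is unchanged. The first
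block of the new vector $w_1$ is the old $w_1$, and the first block row of the
new minimal solution is $[G_h\ \cdots\ G_1]$. The claim follows from
\eqref{eq:main}.
\end{proof}

\section{Sharpness of the bound}\label{sec:sharp}
\subsection{The row sums and the weights}
For $0<\delta<1$ consider the null recurrent QBD
\[
B_{-1}=\begin{bmatrix}0&0\\0&1-\delta\end{bmatrix},\quad
B_0=\begin{bmatrix}0&\delta\\\delta&0\end{bmatrix},\quad
B_1=\begin{bmatrix}1-\delta&0\\0&0\end{bmatrix}.
\]
Here $G_{12}=1$, and with $p=e$ we have $w_1=(1-\delta)e_1$ and
$\Phi=2(1-\delta)$. The series $\wh B(z)=(1-\epsilon)B(z)$ satisfies
\eqref{eq:pert} except for the condition on $d$. The perturbed chain started in
phase $1$ reaches phase $2$ with probability at most $\delta/\epsilon$, so that
$\wh G_{12}\le\delta/\epsilon$. For any fixed $\epsilon\in(0,1)$, the ratio
$w_1^T|\wh G-G|e/\Phi$ tends to $1/2$ as $\delta\to0$. Thus, without the
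condition on $d$ there is not even a uniform modulus of continuity.

To see the role of the weights, consider
\[
\wh B_{-1}=\begin{bmatrix}0&0\\0&a_-\end{bmatrix},\quad
\wh B_0=\begin{bmatrix}0&\delta\\\delta^2&0\end{bmatrix},\quad
\wh B_1=\begin{bmatrix}1-\delta&0\\0&a_+\end{bmatrix},
\]
where $a_\pm=(1-\delta^2)(1\pm\epsilon)/2$, and let $B(z)$ be the case
$\epsilon=0$. With $p=(\delta,1)^T$ we have $(w_1)_1\sim\delta$ and $\Phi\to1$
as $\delta\to0$. The first column of $\wh G$ is zero and the drift is positive.
Equation \eqref{eq:G} shows that $y=1-\wh G_{22}>0$ satisfies
\[
\wh G_{12}=\frac{\delta(1-y)}{\delta+(1-\delta)y},\qquad
a_+(2-y)+\frac{\delta^2}{\delta+(1-\delta)y}-1=0 .
\]
The left-hand side of the last equation decreases with $y$. For $y=s\delta$ and
$\epsilon=\gamma\delta$ it equals $\delta(\gamma-s/2+1/(1+s))+O(\delta^2)$.
Hence $y/\delta\to1$ if $\gamma=0$, and $y/\delta\to2$ if $\gamma=2/3$. With
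$\epsilon=2\delta/3$ we obtain $G_{12}\to1/2$ and $\wh G_{12}\to1/3$. So there
is no uniform unweighted bound. In fact
$(w_1)_1|\wh G_{12}-G_{12}|\sim\Phi\epsilon/4$, and the weight of the first row
has the correct order of magnitude.

\subsection{The dependence on the number of phases}
The constant in Theorem \ref{th:oc} is linear in $n$, to first order. In our
setting linear growth is not enough.

\begin{thm}\label{th:lower}
There is $c>0$ with the following property. For every sufficiently large $s$
there are a stochastic QBD with $n=4s+1$ phases and $B(1)$ irreducible, and an
$\epsilon$-perturbation of it with $\epsilon=s^{-2}$, such that
$w_1^T|\wh G-G|e\ge cn^2\Phi\epsilon$ for the stationary vector $p$.
\end{thm}

\begin{proof}
Let $\delta=s^{-2}$ and $\beta=10^{-3}s^{-3}$. The phases are
$u_0,\ldots,u_{s+1}$, then $g_j$ for $|j|<s$, and $v_r$ for
$r\in\mathbb Z/s\mathbb Z$. We write $g_{\pm s}$ for $u_{s\pm1}$. The
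transitions of $\wh B(z)$ are these:
\begin{itemize}
\item from $u_j$, $j\ge1$, one level up to $u_{j-1}$;
\item from $u_0$, at the same level, to $v_0$ with probability $\delta$ and to
$g_0$ otherwise;
\item from $g_j$, $|j|<s$, at the same level, to $g_{j\pm1}$ with probabilities
$(1\pm\epsilon)/2$;
\item from $v_r$, at the same level to $u_0$ with probability $\beta$, and one
level down to $v_{r+1}$ otherwise.
\end{itemize}
Let $B(z)$ be the case $\epsilon=0$. Its stationary vector can be scaled to have
entries $1$ at $u_1,\ldots,u_{s-1}$, $1/2$ at $u_s$ and $u_{s+1}$, and
$1/(1-\delta)$ at $u_0$. The phases $v_r$ then have total mass
$\delta/((1-\delta)\beta)$. Thus $\Phi\le1400s$ for $s\ge2$, and $w_1$ has
entries $1$ at $u_0,\ldots,u_{s-2}$.

Start at level $1$ in phase $u_j$, $0\le j\le s-2$. The chain reaches $u_0$ and
makes $R$ rounds through $g_0$, where $\mathbb P(R=k)=\delta(1-\delta)^k$. Each
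round raises the level by $s\pm1$. The signs are independent, and by the
gambler's ruin formula their mean is $b=\tanh(s\operatorname{artanh}\epsilon)$.
If $S$ is the sum of the $R$ signs, the chain first enters $v_0$ at level
$M=1+j+sR+S$, and $\mathbb EM\le2s^3$. Outside an event of probability at most
$\beta\,\mathbb EM\le0.002$, it then descends directly to level $0$ and arrives
in phase $v_M$.

Let $\omega=\ee^{2\pi\iu/s}$, and let $f$ have entry $\omega^r$ at $v_r$ and $0$
elsewhere. The entry of $\wh Gf$ at $u_j$ is within $0.004$ of
$\omega^{1+j}\mathbb E\omega^S$, where
\[
\mathbb E\omega^S=
\frac\delta{1-(1-\delta)\big(\cos(2\pi/s)+\iu b\sin(2\pi/s)\big)} .
\]
As $s\to\infty$, this tends to $1/(1+2\pi^2)$ if $\epsilon=0$, and to
$1/(1+2\pi^2-2\pi\iu)$ if $\epsilon=s^{-2}$. The distance between these limits
exceeds $0.013$. Hence, for large $s$, each of the rows $u_0,\ldots,u_{s-2}$ of
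$\wh G-G$ has $1$-norm at least $0.005$. Therefore
$w_1^T|\wh G-G|e\ge0.005(s-1)$, while $n^2\Phi\epsilon=O(s)$.
\end{proof}

\section{Special cases and applications}\label{sec:appl}
\subsection{The shift technique}
Let $B(z)$ be stochastic with $Ge=e$, and let $Q=ev^T$, $v^Te=1$. The right
shift of the eigenvalue $1$ to $0$ gives \cite{bm}, \cite{blm:shift}
\[
\wt A(z)=A(z)\Big(I+\frac1{z-1}Q\Big)=U(z)\big(I-z^{-1}(G-Q)\big).
\]
If an $\epsilon$-perturbation also has $\wh Ge=e$ and is shifted with the same
$Q$, then the differences of the factors are unaffected by the shift. So the
shifted factors, as functions of the \emph{transition probabilities}, obey
Theorems \ref{th:main} and \ref{th:U}.

As functions of the \emph{shifted coefficients} they obey no uniform Lipschitz
bound. Take $0<\delta\le1/4$ and
\[
B_{-1}=B_1=\frac14I,\qquad
B_0=\begin{bmatrix}\frac12-\delta&\delta\\\delta&\frac12-\delta\end{bmatrix},
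\qquad Q=\frac12ee^T .
\]
With $p=e$ we have $w_1=e/4$ and $\Phi=1$. Hence
$\|\wh G-G\|_\infty\le4c_2\epsilon$ for all $\epsilon$-perturbations, whatever
$\delta$ is. The shifted coefficients are
\[
\wt A_{-1}=-\frac14(I-Q),\qquad
\wt A_0=\begin{bmatrix}\frac38+\delta&-\frac18-\delta\\
-\frac18-\delta&\frac38+\delta\end{bmatrix},\qquad
\wt A_1=-\frac14I ,
\]
and $G-Q=(1+4\delta-\sqrt{8\delta+16\delta^2})(I-Q)$. Doubling $\delta$ changes
each entry of the shifted coefficients by a relative amount at most $8\delta$,
but it changes $G-Q$ by $(4-\sqrt8)\sqrt\delta+O(\delta)$ in norm.

In this example the double eigenvalue at $1$ has been split. Yet the shift
operation has turned a uniformly well conditioned problem into an arbitrarily
ill conditioned one, because it adds the small probability $\delta$ to $1/8$.
This does not concern the gain in speed that the shift provides. It shows that,
for accuracy, the relation $A(1)e=0$ may be better used by keeping the
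probabilities as the data.

\subsection{M-matrix Riccati equations}
Let $T=\left[\begin{smallmatrix}T_{++}&T_{+-}\\T_{-+}&T_{--}\end{smallmatrix}\right]$
be an $n\times n$ subgenerator, that is, a matrix with nonnegative off-diagonal
entries such that $Te\le0$. The diagonal blocks are square. Let $\Psi$ be the
minimal nonnegative solution of
\begin{equation}\label{eq:ric}
T_{+-}+T_{++}X+XT_{--}+XT_{-+}X=0 .
\end{equation}
This is the equation of fluid queues. Every Riccati equation associated with a
nonsingular, or an irreducible singular, M-matrix takes this form after a
diagonal scaling.

\begin{thm}\label{th:ric}
Let $T$ and $\wh T$ be $n\times n$ subgenerators such that
$|\wh T_{ij}-T_{ij}|\le\epsilon T_{ij}$ for $i\ne j$ and
$|\wh Te-Te|\le\epsilon|Te|$. Let $\xi^T=(\xi_+^T,\xi_-^T)$ be a probability
vector with $\xi^TT\le0$. Then
\[
\xi_+^T|\wh\Psi-\Psi|e\le c_n\epsilon .
\]
\end{thm}

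\begin{proof}
We use Ramaswami's reduction to a QBD \cite{ram}. Multiply $T$ and $\wh T$ by a
common positive scalar so that their diagonal entries have modulus at most
$1/2$. With $P=I+T$, set
\[
B_{-1}=\begin{bmatrix}0&\frac12P_{+-}\\0&P_{--}\end{bmatrix},\quad
B_0=\begin{bmatrix}\frac12P_{++}&0\\P_{-+}&0\end{bmatrix},\quad
B_1=\begin{bmatrix}\frac12I&0\\0&0\end{bmatrix}.
\]
The fixed point iteration shows that the first block column of $G$ is zero. A
matrix $\left[\begin{smallmatrix}0&X\\0&Y\end{smallmatrix}\right]$ solves
\eqref{eq:G} if and only if $X$ solves \eqref{eq:ric} and $Y=P_{--}+P_{-+}X$.
Therefore $\Psi$ is the upper right block of $G$.

Since $|\wh P_{ii}-P_{ii}|\le\epsilon|T_{ii}|\le\epsilon P_{ii}$, the QBD built
from $\wh T$ is an $\epsilon$-perturbation. The vector
$p^T=(2\xi_+^T,\xi_-^T)$ satisfies $p^TB(1)-p^T=\xi^TT\le0$. For this vector
$w_1^T=(\xi_+^T,0)$ and
$\Phi=\xi_+^Te+(\xi_+^TP_{+-}+\xi_-^TP_{--})e\le1$. Now apply \eqref{eq:main}.
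\end{proof}

\subsection{Propagation of errors in logarithmic reduction}
The constant in Theorem \ref{th:main} is the same for all equations. We may
therefore apply the theorem to each intermediate equation produced by an
algorithm, without knowing anything about it. We do so for logarithmic reduction
\cite{lr}.

Let $B^{(0)}(z)=B(z)$ be a stochastic QBD. For $j=0,\ldots,k-1$, assume that
$I-B_0^{(j)}$ is nonsingular, and consider the inexact step
\begin{equation}\label{eq:lr}
\begin{split}
&C^{(j)}(z)=(I-B_0^{(j)})^{-1}\big(z^{-1}B_{-1}^{(j)}+zB_1^{(j)}\big),\\
&z^{-1}L_j+zH_j\ \hbox{ is a stochastic $\eta$-perturbation of }C^{(j)}(z),\\
&B^{(j+1)}(z)=z^{-1}L_j^2+(L_jH_j+H_jL_j)+zH_j^2 .
\end{split}
\end{equation}
The approximation of $G$ is $X_k=\sum_{j=0}^{k-1}\Pi_jL_j$, where $\Pi_0=I$ and
$\Pi_j=H_0\cdots H_{j-1}$. For $\eta=0$ this is the exact algorithm.

\begin{thm}\label{th:lr}
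Let $B(z)$ be a stochastic QBD, and let $p\ge0$ satisfy $p^TB(1)=p^T$. If
$k\ge1$, \eqref{eq:lr} holds for $j<k$, and $k(2n+1)\eta\le1/2$, then
\[
w_1^T|G-X_k|e\le\Phi\Big(2kc_n\eta+
\min\big\{\|\Pi_k\|_\infty,\,2\|L_{k-1}\|_\infty^2\big\}\Big).
\]
\end{thm}

\begin{proof}
Let $G^{(j)}$ be the minimal solution for $B^{(j)}(z)$, which is also that for
$C^{(j)}(z)$, and let $\wh G^{(j)}$ be the one for $z^{-1}L_j+zH_j$. Observing
the latter chain every second step shows that $(\wh G^{(j)})^2=G^{(j+1)}$. Thus
$\wh G^{(j)}=L_j+H_jG^{(j+1)}$, and
\begin{equation}\label{eq:tele}
G-X_k=\sum_{j=0}^{k-1}\Pi_j\big(G^{(j)}-\wh G^{(j)}\big)+\Pi_kG^{(k)} .
\end{equation}

Let $\lambda=(1-\eta)^{-2n-1}$, so that $\lambda^k\le2$. We construct invariant
vectors $p^{(j)}$ of $B^{(j)}(1)$, starting from $p^{(0)}=p$, and denote by
$w^{(j)}$ and $\Phi^{(j)}$ the corresponding $w_1$ and $\Phi$. Given $p^{(j)}$,
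the vector
\[
r^T=p^{(j)T}(I-B_0^{(j)})=p^{(j)T}(B_{-1}^{(j)}+B_1^{(j)})\ge0
\]
is invariant for $C^{(j)}(1)$. For $C^{(j)}(z)$ it gives the same $w^{(j)}$ and
$\Phi^{(j)}$, and $r^Te=\Phi^{(j)}$. Theorem \ref{th:main} yields
\[
w^{(j)T}|G^{(j)}-\wh G^{(j)}|e\le c_n\Phi^{(j)}\eta .
\]
By Theorem \ref{th:p} and a rescaling, $L_j+H_j$ has a subinvariant vector
$p^{(j+1)}$ with $(1-\eta)^{-1}r\le p^{(j+1)}\le\lambda r$. Since $L_j+H_j$ is
stochastic, this vector is invariant for it and for
$B^{(j+1)}(1)=(L_j+H_j)^2$. We have $p^{(j+1)T}H_j\ge w^{(j)T}$, and so
\[
w^{(j+1)T}\ge w^{(j)T}H_j,\qquad
\Phi^{(j+1)}\le p^{(j+1)T}e\le\lambda\Phi^{(j)} .
\]
By induction $w_1^T\Pi_j\le w^{(j)T}$ and $\Phi^{(j)}\le2\Phi$. Hence the sum in
\eqref{eq:tele} contributes at most $2kc_n\Phi\eta$.

The last term contributes $w_1^T\Pi_kG^{(k)}e$, which is at most
$\Phi\|\Pi_k\|_\infty$. For the other estimate, apply \eqref{eq:green} with no
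perturbation. The minimal solution is the leading block of $N$ times $B_{-1}$,
so letting $t\uparrow1$ we find that $w_1^TG\le p^TB_{-1}$ for every
substochastic series. In particular,
\[
w_1^T\Pi_kG^{(k)}e\le w^{(k)T}G^{(k)}e\le p^{(k)T}L_{k-1}^2e
\le2\Phi\|L_{k-1}\|_\infty^2 .\qedhere
\]
\end{proof}

The minimum in this bound is computable and can serve as a stopping criterion.
The other term grows linearly with the number of steps, also in the null
recurrent case. Assumption \eqref{eq:lr} concerns one step at a time. It models
the subtraction-free implementations of \cite{ye} and \cite{gll} in the absence
of underflow, with the rows of each computed pair rescaled to have sum one.

\section{Conclusions and open problems}
For a chain of M/G/1 type with finite mean jump, the canonical factors are
Lipschitz functions of the logarithms of the transition and killing
probabilities, in norms weighted by a subinvariant vector. The constant depends
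only on the number of phases and on the mean absolute jump. The one relation
$A(1)e=0$, which the shift technique uses to move a single eigenvalue, is enough
to neutralize all the eigenvalues near the unit circle under relative
perturbations of the data.

We have not determined the exact growth of the best constant: Theorems
\ref{th:main} and \ref{th:lower} place its exponent between $2$ and $3$. We also
do not know whether $\Phi$ can be replaced in \eqref{eq:main} by its upward part
$\sum_xw_x^Te$, which would improve the bound in light traffic. Finally, the
constant in Theorem \ref{th:laurent} grows with $h$, so that Laurent series with
infinitely many negative powers are not covered.

\end{document}
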